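\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newcommand{\bilinear}{\textsc{Bilinear}\xspace}
\newcommand{\pdcoea}{PDCoEA\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\DeclareMathOperator{\bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Maximin or Minimax? A Runtime Dichotomy for \pdcoea with
Constant Population Size on a Bilinear Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive co-evolutionary algorithms tend to cycle on intransitive
games, and \bilinear is a standard benchmark for this behaviour.
Exchanging the maximising and the minimising player in \bilinear leaves
the optimum in place and only reverses the direction of the cycle. We
ask whether this affects the runtime.

For the pairwise dominance algorithm \pdcoea, it can turn linear time
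into exponential time. Fix the problem parameters
$\alpha,\beta\in(0,1)$, then a sufficiently large constant population
size, and then a sufficiently small constant mutation parameter $\chi$.
If $(2\alpha-1)(2\beta-1)(\alpha-\beta)(\alpha+\beta-1)$ is negative,
\pdcoea finds the exact optimum in expected time $\Theta(n)$. If it is
positive, then with overwhelming probability \pdcoea needs exponential
time even to come within a small constant relative distance of the
optimum. Exchanging the players changes the sign. The failure is not
confined to small mutation rates: for all but countably many
$\chi<\ln(3/2)$, every $\delta>0$ and all sufficiently large constant
population sizes, it occurs on at least a fraction $1/2-\delta$ of the
instances.
\end{abstract}

\section{Introduction}

Competitive co-evolutionary algorithms (CoEAs) solve games from payoff
queries alone, by letting two populations adapt to each other. When the
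game is intransitive, the populations may chase each other around the
solution without getting closer \cite{popovici}. A theory of
co-evolution should say when this happens.

Lehre \cite{lehre} began the runtime analysis of competitive CoEAs with
the algorithm \pdcoea and the game \bilinear. The optimum of this game
consists of the pairs of bitstrings with $\beta n$ and $\alpha n$
one-bits. He proved that \pdcoea approximates the optimum in polynomial
time when $\alpha$ is large and $\beta$ is small, for population size
$\lambda\geq 2000\ln n$ and mutation rate $\chi/n$ with constant
$\chi<\frac12\ln\frac{42}{41}$. In that setting the populations never
have to complete a cycle. He also proved an error threshold: for
$\chi>\ln 2$, small targets take exponential time. On the basis of
experiments, he suggested that suitable parameters let \pdcoea find the
exact optimum for all $\alpha$ and $\beta$.

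We ask whether it matters which way the cycle turns. Negating the payoff
of \bilinear exchanges the maximiser and the minimiser. The optimum, its
distance from the initial populations and the mutation bias around it
all stay the same. The only change is that the populations now circle
the optimum anticlockwise instead of clockwise. We show that this change
alone can decide between linear and exponential runtime.

Later work on \bilinear has mostly concerned other algorithms. Hevia
Fajardo, Lehre and Lin \cite{rlspd} showed that the single-pair
algorithm RLS-PD solves a slightly perturbed version in expected time
$O(n^{1.5})$ when the optimum is close to the centre, and then forgets
the solution. Tail bounds were added in \cite{tail}. Hevia Fajardo and
Lehre studied fitness aggregation on a lattice version \cite{lattice},
and showed that an archive or a diversity mechanism overcomes cycling
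\cite{ranking}. \pdcoea has been analysed on the \textsc{Diagonal} game
\cite{diagonal}, and Benford and Lehre \cite{retention} gave conditions
under which CoEAs retain a strict Nash equilibrium once it is found. We
know of no published analysis that follows \pdcoea around the cycle.

One ingredient of our analysis is classical. A random walk that passes
cyclically through several quadrants is stable or unstable according to
a product of slopes, and this is proved with piecewise linear potential
functions. See Fayolle, Malyshev and Menshikov \cite{fmm}, and MacPhee
and Menshikov \cite{mm}. For \pdcoea, we have no formula for the slopes.
Moreover, if each population moved at a speed independent of the other,
the product would be exactly~$1$. Our main task is to show that it is
not~$1$, and to find on which side of~$1$ it lies.

The paper is organised as follows. Section~\ref{sec:speed} defines the
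speed of a population, and explains how ties in the dominance relation
make it depend on the diversity of the opponents. Section~\ref{sec:drift}
gives a drift theorem that turns speeds into upper and lower runtime
bounds. Section~\ref{sec:interference} determines the leading effect of
one population on the speed of the other. Section~\ref{sec:main} contains
the two main results. Theorem~\ref{thm:main} shows that for large
constant $\lambda$ and sufficiently small constant $\chi$, the runtime is
linear where
\[
  \Delta(\alpha,\beta):=(2\alpha-1)(2\beta-1)(\alpha-\beta)(\alpha+\beta-1)
\]
is negative, and exponential where it is positive. Thus the four symmetry
axes of the unit square cut it into eight triangles that are alternately
easy and hard. For example, $(\alpha,\beta)=(0.9,0.4)$ is easy and
$(0.9,0.6)$ is hard. Theorem~\ref{thm:generic} shows that for all but
countably many $\chi<\ln(3/2)$ and large constant $\lambda$, at least
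nearly half of the instances are hard. Population sizes that grow with
$n$ are not covered. Some routine estimates are deferred to the appendix.

\subsection{Preliminaries}

Let $\|x\|$ be the number of one-bits in $x\in\{0,1\}^n$, and
$[m]:=\{1,\dots,m\}$. The \emph{position} of a pair $(x,y)$ is
$z=(u,v):=(\|x\|-\beta n,\|y\|-\alpha n)$, and
$|z|:=\max\{|u|,|v|\}$. The payoff, which the predator $x$ maximises and
the prey $y$ minimises, is
\[
 g(x,y)=\text{\bilinear}_{\alpha,\beta}(x,y)
 :=\|y\|(\|x\|-\beta n)-\alpha n\|x\|=uv-\alpha\beta n^2 .
\]
The pair $(x_1,y_1)$ \emph{dominates} $(x_2,y_2)$ if
$g(x_1,y_2)\geq g(x_1,y_1)\geq g(x_2,y_1)$, that is, if
\begin{equation}\label{eq:dom}
  u_1(v_2-v_1)\geq 0\quad\text{and}\quad v_1(u_1-u_2)\geq 0 .
\end{equation}

\pdcoea \cite{lehre} keeps populations $P_t$ and $Q_t$ of $\lambda$
predators and $\lambda$ prey, initialised uniformly at random. It creates
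the $\lambda$ pairs of the next generation independently, in two steps.
\begin{description}
\item[Selection.] Draw four independent uniform indices in $[\lambda]$,
  giving $x_1,x_2$ from $P_t$ and $y_1,y_2$ from $Q_t$. Select
  $(x_1,y_1)$ if it dominates $(x_2,y_2)$, and $(x_2,y_2)$ otherwise.
\item[Mutation.] Flip each of the $2n$ bits of the selected pair
  independently with probability $\chi/n$.
\end{description}
Complementing all predators turns a run on
$-\text{\bilinear}_{\alpha,\beta}$ into a run on
$\text{\bilinear}_{\alpha,1-\beta}$. So exchanging the maximiser and the
minimiser amounts to replacing $\beta$ by $1-\beta$.

Let $T$ be the least $\lambda t$ such that $P_t\times Q_t$ contains a pair
with $\|x\|=\lfloor\beta n\rfloor$ and $\|y\|=\lfloor\alpha n\rfloor$. Let
$T_\varepsilon$ be the least $\lambda t$ such that it contains a pair with
$|z|\leq\varepsilon n$. We call $T_\varepsilon$ \emph{exponential} if
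$\Pr(T_\varepsilon\leq e^{cn})\leq e^{-cn}$ for a constant $c>0$ and all
large $n$. The instance $(\alpha,\beta)$ is \emph{hard} if $T_\varepsilon$
is exponential for some constant $\varepsilon>0$.

Throughout, $\alpha,\beta\in(0,1)$, $\lambda\geq2$ and $\chi>0$ do not
depend on $n$. In statements about $n\to\infty$, the constants may depend
on all four.

\section{The Speed of a Co-Evolving Population}\label{sec:speed}

Suppose that all pairs lie in one open quadrant of the $(u,v)$-plane. By
\eqref{eq:dom}, each population then has a favoured direction, and the
first pair is selected exactly when both its members are at least as far
ahead as their rivals. The following process describes this situation in
the limit $n\to\infty$.

\begin{definition}
The \emph{free process} with rates $(\mu_+,\mu_-,\nu_+,\nu_-)$ has
$\lambda$ predators and $\lambda$ prey, each an integer. Selection is as in
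\pdcoea, except that $(u_1,v_1)$ dominates $(u_2,v_2)$ if $u_1\geq u_2$ and
$v_1\geq v_2$. Each selected predator undergoes independent Poisson numbers
of mutations $+1$ and $-1$, with means $\mu_+$ and $\mu_-$. The prey mutate
likewise, with means $\nu_+$ and $\nu_-$.
\end{definition}

In either process, a selection step is a \emph{reset} if all its $4\lambda$
indices equal~$1$. This has probability $\theta:=\lambda^{-4\lambda}$,
independently of the past. After a reset, all selected pairs are copies of
one \emph{common parent}. An \emph{epoch} runs from just after one reset to
just after the next. Its number $\ell$ of mutation steps is geometric with
mean $1/\theta$. Hence the number $N$ of mutations (or flipped bits) in an
epoch satisfies
\begin{equation}\label{eq:mgf}
  \E[e^{s_0N}]=O(1)\quad\text{for some constant } s_0>0 .
\end{equation}

\begin{definition}
Let $D$ be the change in the predator of the common parent over one epoch
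of the free process. The \emph{speed} is $a:=\theta\,\E[D]$. For
$p,q\in[0,1]$, we write $a(p,q)$ for the speed at the rates
$(\chi p,\chi(1-p),\chi q,\chi(1-q))$.
\end{definition}

Here $p$ is the fraction of the predators' mutations that are favourable,
and $q$ is the same fraction for the prey. The selection rule is symmetric
in the two populations, so the speed of the prey is $a(q,p)$.

\begin{lemma}\label{lem:analytic}
As a function of the four rates, $a$ extends holomorphically to a
neighbourhood of $[0,\infty)^4$ in $\mathbb{C}^4$.
\end{lemma}
\begin{proof}
Condition on the indices drawn in the epoch. Then $D=d(\mathbf m)$ is a
function of the vector $\mathbf m=(m_s)$ of the $4\lambda\ell$ Poisson
variables, and $|d(\mathbf m)|\leq\sum_s m_s$. If $r_s$ is the mean of
$m_s$, then
\begin{equation}\label{eq:series}
  a=\theta\,\E\Big[\sum_{\mathbf m}d(\mathbf m)\prod_s
  \frac{e^{-r_s}r_s^{m_s}}{m_s!}\Big],
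\end{equation}
where the expectation is over the indices. For complex rates, the absolute
values of the terms of the inner sum add up to at most
\[
 \lambda\ell\Big(\sum_r|r|\Big)
 \exp\Big(\lambda\ell\sum_r(|r|-\operatorname{Re}r)\Big),
\]
where $r$ runs over the four rates. As $\Pr(\ell=t)\leq e^{-\theta(t-1)}$,
the series converges locally uniformly on the open set where
$\lambda\sum_r(|r|-\operatorname{Re}r)<\theta$.
\end{proof}

To see how the prey affect the predators, let $f_j$ be the fraction of
predators with value at least $j$. Let $\psi:=\Pr(v_1\geq v_2)$ for two
independently drawn prey, so that $\psi=\frac12+\frac12\Pr(v_1=v_2)$. A
selected predator has value at least $j$ with probability
\begin{equation}\label{eq:sel}
 f_j^2+\psi f_j(1-f_j)+(1-f_j)f_j=f_j+\psi f_j(1-f_j).
\end{equation}
So the more diverse the prey, the weaker the selection among the predators.
If ties were broken by fair coins, $\psi$ would always be $1/2$, and
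$a(p,q)$ would not depend on $q$.

The next lemma, proved in the appendix, gives conditions under which a
population moves in its favoured direction.

\begin{lemma}\label{lem:positive}
We always have $a(\frac12,\frac12)>0$. If $\chi<\ln(3/2)$ and $\kappa>0$,
then for all sufficiently large $\lambda$ we have $a(p,q)>0$ on
$[\kappa,1]\times[0,1]$.
\end{lemma}

\section{A Drift Theorem for Cycling Populations}\label{sec:drift}

Write $u^\pm:=\max\{\pm u,0\}$. With indices modulo~4, define
\[
 (r_0,r_1,r_2,r_3):=(u^+,v^-,u^-,v^+),\qquad
 (p_0,p_1,p_2,p_3):=(1-\beta,\alpha,\beta,1-\alpha).
\]
Let $C_k$ be the open quadrant where $r_k>0$ and $r_{k-1}>0$. By
\eqref{eq:dom}, selection in $C_k$ favours increasing $r_k$ and decreasing
$r_{k-1}$. The fractions of bits whose flip has these two effects are,
respectively,
\begin{equation}\label{eq:local}
  p=p_k-r_k/n\qquad\text{and}\qquad q=p_{k+1}+r_{k-1}/n .
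\end{equation}
In $C_0$, for example, the predators gain by flipping one of their
$(1-\beta)n-u$ zeros, and the prey by flipping one of their $\alpha n+v$
ones.

We call the instance \emph{rotating} if the eight speeds
$a(p_k,p_{k\pm1})$ are positive. In that case, we define the
\emph{multiplier}
\begin{equation}\label{eq:M}
  M=M(\alpha,\beta):=\prod_{k=0}^3\frac{a(p_k,p_{k+1})}{a(p_{k+1},p_k)} .
\end{equation}
Informally, one revolution close to the optimum multiplies the distance to
it by $M$. Replacing $\beta$ by $1-\beta$ reverses the cyclic sequence
$(p_k)$. Hence it preserves the property of being rotating, and
\begin{equation}\label{eq:mirror}
  M(\alpha,1-\beta)=1/M(\alpha,\beta).
\end{equation}

By \eqref{eq:M}, there are unique positive weights $c_0=1,c_1,c_2,c_3$ with
$c_k\,a(p_k,p_{k+1})=M^{1/4}c_{k-1}\,a(p_{k+1},p_k)$ for all $k$. Our
potential is $H:=\sum_kc_kr_k$. Its drift in $C_k$ is described by
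$\Psi_k(p,q):=c_k\,a(p,q)-c_{k-1}\,a(q,p)$, and
\begin{equation}\label{eq:psi0}
  \Psi_k(p_k,p_{k+1})=(M^{1/4}-1)\,c_{k-1}\,a(p_{k+1},p_k).
\end{equation}

The theorem has two conditions. Condition (C1) fixes the sign of the drift
inside the quadrants. Condition (C2) ensures that the populations do not
linger near the axes, where the free process does not describe them.

\begin{theorem}\label{thm:drift}
Consider a rotating instance. Let $0\leq\rho_1<\rho_2$ and
$\varsigma\in\{-1,1\}$. Assume that for all $k$ and all
$(p,q)\in[0,p_k]\times[p_{k+1},1]$ with
$\rho_1\leq\max\{p_k-p,\,q-p_{k+1}\}\leq\rho_2$,
\begin{description}
\item[(C1)] $\varsigma\,\Psi_k(p,q)>0$, and
\item[(C2)] $a(p,q)>0$ if $p=p_k$.
\end{description}
Then the following statements hold.
\begin{description}
\item[1)] If $\varsigma=1$, $\rho_1=0$ and
  $\rho_2\leq\max\{|\alpha-\frac12|,|\beta-\frac12|\}$, then $T_\varepsilon$
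  is exponential for $\varepsilon:=\rho_2\min_kc_k/(16\max_kc_k)$.
\item[2)] If $\varsigma=-1$ and $\rho_2=2$, then $\E[T_{2\rho_1}]=O(n)$
  when $\rho_1>0$, and $\E[T]=O(n)$ when $\rho_1=0$.
\end{description}
\end{theorem}

Let $Z_0,Z_1,\dots$ be the positions of the common parent at the successive
resets of \pdcoea. They form a Markov chain. We estimate its drift first
over one epoch, and then over a block of epochs.

\begin{lemma}\label{lem:epoch}
Let $R$ be a constant, let $Z_0\in C_k$ satisfy $r_k,r_{k-1}>R$, and define
$p,q$ by \eqref{eq:local}. The expected changes of
$r_k,r_{k-1},r_{k+1},r_{k+2}$ in one epoch are
\[
  a(p,q)/\theta,\qquad -a(q,p)/\theta,\qquad 0,\qquad 0,
\]
each up to an error $O(e^{-cR}+\sqrt{(R+1)/n})$. The constant $c>0$ and
the hidden constant do not depend on $R$ or $Z_0$.
\end{lemma}
\begin{proof}
Reflect the coordinates so that both favoured directions are positive. We
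couple the epoch with one of the free process, using the same indices.
While at most $R$ bits have been flipped, all pairs lie in $C_k$, so the
selection rules agree. During this time, the numbers of favourable and
unfavourable flips in an offspring are independent binomial variables with
success probability $\chi/n$. Their means are within $\chi R/n$ of the
Poisson rates. By the Poisson approximation, the mutations of each
offspring can be made to agree except with probability $O((R+1)/n)$.

By \eqref{eq:mgf}, the probability that the mutations ever disagree or that
$N>R$ is therefore $O(e^{-s_0R}+(R+1)/n)$. In both processes, the changes are bounded by
the number of mutations, which has bounded second moment. The claim follows
from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:block}
Under (C1) and (C2), there are constants $L$ and $B$ such that for large
$n$ and all $z$ with $\max\{B,2\rho_1n\}\leq|z|\leq\rho_2n/2$,
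\[
  \varsigma\,\E[H(Z_L)-H(Z_0)\mid Z_0=z]\geq1 .
\]
\end{lemma}
\begin{proof}
Choose $k$ with $|z|=r_{k-1}(z)$, and let $Y:=r_k-r_{k+2}$ be the other,
signed, coordinate. By compactness, (C1) and (C2) hold with a margin
$2\delta>0$. By Lemma~\ref{lem:epoch} and the continuity of $a$, we can fix
$R$ so that for large $n$:
\begin{itemize}
\item[(i)] $\varsigma H$ has drift at least $\delta$ at all positions $z'$
  with $\rho_1n\leq|z'|\leq\rho_2n$ that are further than $R$ from both
  axes;
\item[(ii)] $Y$ has drift at least $\delta$ at all positions with
  $R<Y\leq\sqrt n$, $r_{k-1}>R$ and $\rho_1n\leq r_{k-1}\leq\rho_2n$.
\end{itemize}
Let $B>2R$, and let $S$ be the first $j$ with $|Z_j-z|>B/2$. For $j<S$, we
have $r_{k-1}(Z_j)\geq|z|/2$ and $|Z_j|\leq\rho_2n$. So (i) applies to
$Z_j$ unless it lies in the strip $|Y|\leq R$.

We bound the number of visits to this strip before $S$. After a visit,
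$Y\leq R+B\leq\sqrt n$ until time $S$. By (ii), \eqref{eq:mgf} and
Lemma~\ref{lem:exp}, there is a constant $s>0$ such that $e^{-sY}$ is then
a supermartingale while $Y>R$ and $j<S$. So from $Y\geq R':=R+1/s$, the
probability of returning to the strip before $S$ is at most $1/e$.

From any position in the strip, the next epoch ends with $Y\geq R'$ with at
least a constant probability $c'>0$. Indeed, it suffices that $\ell=1$, and
that the first offspring pair flips exactly $\lceil R+R'\rceil$ bits, all
among the $p_kn-O(1)$ bits that increase $Y$. Hence each visit is the last
one before $S$ with probability at least $c'/2$. The expected number of
visits is at most $2/c'$, which does not depend on $L$ or $B$.

The drift of $H$ is everywhere at most a constant $C$ in absolute value. By
Markov's inequality, $\Pr(S<L)\leq2L\,\E[N]/B$. Therefore,
\[
 \varsigma\,\E[H(Z_L)-H(Z_0)]\geq
 \delta L-(C+\delta)\Big(\frac2{c'}+\frac{2L^2\E[N]}{B}\Big).
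\]
This is at least $1$ if we choose first $L$ and then $B$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Group the epochs into \emph{blocks} of $L$, and put $X_j:=H(Z_{jL})$. With
$c_{\min}:=\min_kc_k$ and $c_{\max}:=\max_kc_k$, we have
$c_{\min}|z|\leq H(z)\leq2c_{\max}|z|$.

For statement 1, we use the standard negative drift argument \cite{hajek}.
Let $h:=c_{\min}\rho_2n/4$. If $X_j\geq h$ then
$|Z_{jL}|\geq2\varepsilon n$, and if $X_j\leq2h$ then
$|Z_{jL}|\leq\rho_2n/2$. So Lemma~\ref{lem:block} applies when
$h\leq X_j\leq2h$. Using Lemma~\ref{lem:exp} in this range and
\eqref{eq:mgf} above it, we find a constant $s>0$ with
\begin{equation}\label{eq:neg}
 \E[e^{-sX_{j+1}}\mid Z_{jL}]\leq e^{-sX_j}+O(e^{-2sh})
 \qquad\text{whenever }X_j\geq h .
\end{equation}
By a Chernoff bound and \eqref{eq:mgf}, with probability
$1-e^{-\Omega(n)}$ all pairs up to the first reset have
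$|z|\geq\rho_2n/2$. In that case $X_0\geq2h$. We stop the process when
$X_j<h$. By \eqref{eq:neg} and Markov's inequality, this happens within
$J\geq1$ blocks with probability $O(Je^{-sh})$. By \eqref{eq:mgf}, the
probability that one of these blocks flips at least $\varepsilon n$ bits is
$Je^{-\Omega(n)}$. If neither event occurs, then every pair in these blocks
has $|z|>\varepsilon n$. It remains to take $J=\lceil e^{cn}\rceil$ for a
small constant $c>0$.

For statement 2, note that every position has $|z|\leq n=\rho_2n/2$. If
$\rho_1>0$, the additive drift theorem \cite{heyao} shows that
$|Z_{jL}|<2\rho_1n$ after $O(n)$ blocks in expectation.

Now let $\rho_1=0$. If $|Z_{jL}|<B$, then the next mutation step creates
an optimal pair with at least constant probability, and
$\E[X_{j+1}-X_j\mid Z_{jL}]=O(1)$. Consider the process that equals
$X_j+C'$ until an optimal pair has been created, and $0$ afterwards. For a
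large constant $C'$, it has drift at most $-1$ wherever it is positive. So
again $O(n)$ blocks suffice in expectation. In both cases, Wald's identity
converts this into $O(n)$ generations.
\end{proof}

\section{Interference between the Populations}\label{sec:interference}

It remains to compare $M$ with $1$. If $a(p,q)$ did not depend on $q$, the
product \eqref{eq:M} would equal $1$. We find the leading dependence on $q$
as $\chi\to0$. It comes from one mutant in each population being present at
the same time.

\subsection{The Speed for Small Mutation Rates}

Consider the free process without mutation, where each population has two
adjacent values. We call the higher value \emph{good} and the lower one
\emph{bad}. Let $i$ and $j$ be the numbers of bad predators and bad prey,
and put $\xi:=i/\lambda$ and $\eta:=j/\lambda$. Writing $1$ for bad and $0$
for good, predator first, the four types of selected pair have
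probabilities
\begin{equation}\label{eq:types}
\begin{aligned}
 \phi_{11}&=\xi^2\eta^2, & \phi_{10}&=\xi(1-\eta)(\xi+\eta),\\
 \phi_{01}&=(1-\xi)\eta(\xi+\eta), & \phi_{00}&=1-(\xi+\eta-\xi\eta)^2 .
\end{aligned}
\end{equation}
In particular, a selected predator is bad with probability
\begin{equation}\label{eq:marg}
  \xi^2+\xi(1-\xi)\eta(1-\eta),
\end{equation}
and symmetrically for the prey. We call $(i_t,j_t)$ the \emph{joint chain},
and denote its transition probabilities by $\PP$. If $j\in\{0,\lambda\}$,
then $i_t$ follows the \emph{single chain}
$i\mapsto\bin(\lambda,(i/\lambda)^2)$. For $i,i'\in[\lambda-1]$, let
$G(i,i')$ be the expected number of times $t\geq0$ at which the single chain
started from $i$ is in $i'$.

Let $w(i,j)$ be the probability that the bad predators eventually take over,
and put $\Phi(i,j):=w(i,j)-w(i,0)$. Note that $\Phi$ vanishes if $i$ or $j$
lies in $\{0,\lambda\}$. A single mutation $+1$ leaves $i_+:=\lambda-1$ bad
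individuals, and a single mutation $-1$ leaves $i_-:=1$. When the opponents
are all equal, these mutants take over with probabilities
$\pi_+:=1-w(\lambda-1,0)$ and $\pi_-:=w(1,0)$. For signs $\sigma$ and
$\tau$, define the \emph{interference}
\begin{equation}\label{eq:I}
 I_{\sigma\tau}:=\sum_{j=1}^{\lambda-1}G(i_\tau,j)\Phi(i_\sigma,j)
 +\sum_{i=1}^{\lambda-1}G(i_\sigma,i)\Phi(i,i_\tau)-\Phi(i_\sigma,i_\tau).
\end{equation}

\begin{lemma}\label{lem:taylor}
In the Taylor series of $a$ at the origin, every term contains $\mu_+$ or
$\mu_-$. The linear part is $\lambda(\pi_+\mu_+-\pi_-\mu_-)$, and the
coefficient of $\mu_\sigma\nu_\tau$ is $-\lambda^2I_{\sigma\tau}$.
\end{lemma}
\begin{proof}
If no predator mutates then $d=0$, which gives the first claim. We may
differentiate \eqref{eq:series} term by term. Let $s$ and $s'$ run over the
Poisson variables with rates $\mu_\sigma$ and $\nu_\tau$, and let
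$\mathbf e_s$ be the unit vectors. The coefficients of $\mu_\sigma$ and of
$\mu_\sigma\nu_\tau$ are
\[
 \theta\,\E\Big[\sum_sd(\mathbf e_s)\Big]\qquad\text{and}\qquad
 \theta\,\E\Big[\sum_{s,s'}\big(d(\mathbf e_s+\mathbf e_{s'})-d(\mathbf e_s)\big)\Big].
\]
Group the terms by the step $t$ of the earliest mutation. The event
$\ell\geq t$ is independent of all later indices, and
$\theta\sum_t\Pr(\ell\geq t)=1$. So we may drop the factor $\theta$ and
place the earliest mutation in step~1. Each mutation can affect any of
$\lambda$ individuals. This gives the linear part.

For two mutations, let $(i,j)$ be the state just after the later one. Given
this state, $d(\mathbf e_s+\mathbf e_{s'})-d(\mathbf e_s)$ has expectation
$-\Phi(i,j)$. Between the two mutations, the population that mutated first
follows the single chain. We need not exclude a reset in between, because
it makes $\Phi$ zero. Summing over the delay gives the first sum in
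\eqref{eq:I} when the prey mutate first, and the second sum when the
predators do. Delay zero is counted in both, which explains the last term.
\end{proof}

Define $\bar\pi:=\pi_++\pi_-$, $p_*:=\pi_-/\bar\pi$, and
\[
 \Gamma:=\pi_-(I_{++}-I_{+-})+\pi_+(I_{-+}-I_{--}).
\]
These numbers depend only on $\lambda$. By Lemma~\ref{lem:chain} in the
appendix, $p_*\leq\lambda2^{1-\lambda}$.

\begin{lemma}\label{lem:logM}
Fix $\lambda$ and $\alpha,\beta\in(p_*,1-p_*)$. As $\chi\to0$, the function
$a(p,q)/\chi$ converges to $\lambda\bar\pi(p-p_*)$ uniformly on $[0,1]^2$,
together with its first derivatives. In particular, the instance is rotating
for small $\chi$. Moreover,
\[
 \ln M=\frac{\lambda\,\Gamma\,\Delta(\alpha,\beta)}
 {\bar\pi^2\prod_k(p_k-p_*)}\,\chi+O(\chi^2).
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:analytic} and~\ref{lem:taylor}, $a(p,q)/\chi$ is analytic
in $(\chi,p,q)$ near $\{0\}\times[0,1]^2$, and
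\[
 a(p,q)/\chi=\lambda\bar\pi(p-p_*)+\chi\big(b_0(p)-\lambda^2q\,b(p)\big)+O(\chi^2).
\]
Here $b_0$ is a polynomial, and
$b(p):=p(I_{++}-I_{+-})+(1-p)(I_{-+}-I_{--})$. This proves the convergence.
In $\ln M=\sum_k(\ln a(p_k,p_{k+1})-\ln a(p_k,p_{k-1}))$, the terms that do
not involve the second argument cancel. Hence
\[
 \ln M=-\frac{\lambda\chi}{\bar\pi}\sum_k(p_{k+1}-p_{k-1})
 \frac{b(p_k)}{p_k-p_*}+O(\chi^2).
\]
Since $b$ is affine and $\sum_k(p_{k+1}-p_{k-1})=0$, we may replace $b(p_k)$
by $b(p_*)=\Gamma/\bar\pi$. With $\hat\alpha:=\alpha-\frac12$,
$\hat\beta:=\beta-\frac12$ and $d:=\frac12-p_*$, we finally have
\[
 -\sum_k\frac{p_{k+1}-p_{k-1}}{p_k-p_*}
 =\frac{4\hat\alpha\hat\beta}{d^2-\hat\alpha^2}
  -\frac{4\hat\alpha\hat\beta}{d^2-\hat\beta^2}
 =\frac{\Delta(\alpha,\beta)}{\prod_k(p_k-p_*)}.\qedhere
\]
\end{proof}

\subsection{The Sign of the Interference}

A good mutant among the prey usually spreads, and makes the prey diverse for
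a while. A bad mutant usually dies at once. This suggests that $\Gamma>0$.
However, $I_{-+}$ and $I_{--}$ concern the exponentially unlikely event that
a single bad predator takes over, and on this event the prey need not behave
typically. Also, $\Gamma=0$ for $\lambda=2$, where $i_+=i_-$. We avoid
computing the small probabilities by comparing trajectories.

\begin{lemma}\label{lem:gamma}
$\Gamma>0$ for all sufficiently large $\lambda$.
\end{lemma}
\begin{proof}
In this proof, asymptotic notation refers to $\lambda\to\infty$. Put
$K:=\lambda^{3/5}$ and $\zeta:=\lambda^{-K/20}$. We write $X\lesssim Y$ for
$X\leq e^{O(K)}Y$, and note that $\zeta e^{O(K)}\to0$. The reference state
is
\[
 z^*=(i^*,j^*):=(\lceil\lambda^{1/2}\rceil,\lceil\lambda^{3/4}\rceil),
 \qquad w^*:=w(z^*)>0 .
\]
We use Lemma~\ref{lem:chain} throughout. In particular, $\Phi\geq0$, and the
predators are mixed for at most $3\lambda$ steps in expectation. Hence
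$0\leq I_{\sigma\tau}\leq6\lambda$, and $I_{\sigma\tau}$ is at least the
first sum in \eqref{eq:I}.

\medskip\noindent\underline{Step 1}: \emph{States with few bad
individuals.} Let $\mathcal S:=\{(i,j):i,j\leq K\}$. In $\mathcal S$, we
have $\phi_{10},\phi_{01}\leq2\lambda^{-4/5}$ and
$\phi_{11}\leq\lambda^{-8/5}$. At $z^*$, we have
$\phi_{10},\phi_{01}\geq\frac12\lambda^{-3/4}$,
$\phi_{11}\geq\lambda^{-3/2}$ and $\phi_{00}^\lambda\geq e^{-O(\sqrt\lambda)}$.
Comparing the $\lambda$ selected pairs one by one gives, for
$z\in\mathcal S$ and any $z'=(i',j')$,
\[
 \PP(z,z')\leq e^{O(\sqrt\lambda)}(4\lambda^{-1/20})^{i'+j'}\PP(z^*,z').
\]
Therefore,
\begin{equation}\label{eq:exit}
 \PP(z,z')\lesssim\zeta\,\PP(z^*,z')
 \qquad\text{for }z\in\mathcal S,\ z'\notin\mathcal S .
\end{equation}
For the bad predators to take over, the chain must leave $\mathcal S$ from a
state with $i>0$. Summing over the time of the first exit, we get
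\begin{equation}\label{eq:small}
 w(z)\lesssim3\lambda\zeta\sum_{z'}\PP(z^*,z')w(z')\lesssim\zeta w^*
 \qquad\text{for }z\in\mathcal S .
\end{equation}
In particular, $\pi_-\lesssim\zeta w^*$.

\medskip\noindent\underline{Step 2}: \emph{We have $w^*\lesssim I_{-+}$.}
Let $j^\circ:=\lceil\sqrt{\lambda j^*}\rceil$. From $(1,j^\circ)$, the next
number of bad prey is binomial with mean in $[j^*,j^*+4]$. By
Lemma~\ref{lem:bin}, it equals $j^*$ with probability $\Omega(1/\lambda)$.
Given the types of the selected prey, the predators are independent. By
\eqref{eq:types}, each is bad with a probability between $\lambda^{-4}$ and
$O(1/\lambda)$. Hence $\PP((1,j^\circ),z^*)=\Omega(\lambda^{-4i^*-1})$, and
so $w^*\lesssim w(1,j^\circ)$. Since $\pi_-\lesssim\zeta w^*$, also
$w^*\lesssim\Phi(1,j^\circ)$. The claim follows from
$I_{-+}\geq G(\lambda-1,j^\circ)\Phi(1,j^\circ)$ and statement~3 of
Lemma~\ref{lem:chain}.

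\medskip\noindent\underline{Step 3}: \emph{The first sum in $I_{--}$ is
$o(I_{-+})$.} This sum is $\sum_jG(1,j)\Phi(1,j)$. By \eqref{eq:small}, the
terms with $j\leq K$ contribute $\lesssim\zeta w^*$, which is $o(I_{-+})$ by
Step~2. For $j>K$, statements 2 and~3 of Lemma~\ref{lem:chain} give
\[
 G(1,j)\leq2^{-K}e^{O(\log^2\lambda)}\,G(\lambda-1,j),
\]
so these terms also contribute $o(I_{-+})$.

\medskip\noindent\underline{Step 4}: \emph{The second sum in $I_{--}$ is
$o(I_{-+})$.} This sum is at most $\E[\sum_tw(i_t,1)]$, where $i_t$ is the
single chain started from~$1$, and $t$ runs over the times with
$0<i_t<\lambda$. We show that this is $\lesssim\zeta w^*$.

The times with $i_t\leq K$ are covered by \eqref{eq:small}. From a state
$i\geq\lambda-K$, the chain moves to $\lambda$ with probability at least
$(1-K/\lambda)^{2\lambda}=e^{-O(K)}$. So the probability of ever visiting
such a state is $\lesssim\pi_-$. The times from the first such visit onwards
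thus contribute $\lesssim3\lambda\pi_-\lesssim\zeta w^*$.

Each remaining time ends a piece $b_0,b_1,\dots,b_r$ of the trajectory with
$r\geq1$, $1\leq b_0\leq K$ and $K<b_1,\dots,b_r<\lambda-K$. The expected
number of possible starting times is at most $3\lambda$. So it suffices to
show, for each $b_0$, that
\begin{equation}\label{eq:paths}
 \sum_{r\geq1}\ \sum_{b_1,\dots,b_r}w(b_r,1)
 \prod_{m=1}^r\PP\big((b_{m-1},0),(b_m,0)\big)\lesssim\zeta w^*.
\end{equation}
By statement 2 of Lemma~\ref{lem:chain}, the pieces of length $r$ have total
probability at most $2^Ke^{-K(r-1)/5}$. The terms with $r>\sqrt\lambda$
therefore add up to
$e^{-\Omega(\lambda^{11/10})}\leq\lambda^{-2\lambda}\leq\pi_-$.

For $r\leq\sqrt\lambda$, we compare with the trajectory
$z^*,(b_1,1),\dots,(b_r,1)$, which keeps one bad prey alive. At all these
states, $\phi_{01}\geq\lambda^{-4}$. Using \eqref{eq:exit}, and changing one
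selected pair from type $00$ to type $01$, we get
\[
 \PP\big((b_0,0),(b_1,0)\big)\lesssim\zeta\,\PP\big(z^*,(b_1,0)\big)
 \leq\zeta\lambda^4\,\PP\big(z^*,(b_1,1)\big).
\]
Next, write $\phi_{00}=(1-\xi)(1-\eta)(1+\xi+\eta-\xi\eta)$. Passing from the
state $(b,0)$ to $(b,1)$ multiplies both $\phi_{10}$ and $\phi_{00}$ by at
least $1-1/\lambda$. The same change of one pair now gives, for $m\geq2$,
\[
 \PP\big((b_{m-1},0),(b_m,0)\big)\leq
 4\lambda^4\,\PP\big((b_{m-1},1),(b_m,1)\big).
\]
The expectation of $w$ after $r$ steps from $z^*$ is $w^*$. So the terms of
length $r$ in \eqref{eq:paths} add up to $\lesssim\zeta(4\lambda^4)^rw^*$.
Since $\sqrt\lambda\log\lambda=O(K)$, this proves \eqref{eq:paths}.

\medskip
Steps 3 and 4 give $I_{--}=o(I_{-+})$. With $\pi_+\geq1/\lambda$, we obtain
\[
 \Gamma\geq(1-o(1))\,I_{-+}/\lambda-6\lambda\pi_- .
\]
This is positive for large $\lambda$, because
$0<\pi_-\lesssim\zeta I_{-+}$ by Steps 1 and~2.
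\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The Dichotomy for Small Mutation Rates}

The first result classifies all instances off the four symmetry axes. In the
hard case, it also determines the attainable accuracy up to a factor
independent of $\chi$.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,1)$ with $\Delta(\alpha,\beta)\neq0$. For every
sufficiently large constant $\lambda$, there are $\chi_0,c,C>0$ such that
the following holds for \pdcoea on $\text{\bilinear}_{\alpha,\beta}$ with
any constant $\chi\in(0,\chi_0]$.
\begin{description}
\item[1)] If $\Delta(\alpha,\beta)<0$, then $\E[T]=\Theta(n)$.
\item[2)] If $\Delta(\alpha,\beta)>0$, then $T_{c\chi}$ is exponential,
  whereas $\E[T_{C\chi}]=O(n)$.
\end{description}
Since $\Delta(\alpha,1-\beta)=-\Delta(\alpha,\beta)$, exchanging the
maximiser and the minimiser exchanges the two cases.
\end{theorem}
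\begin{proof}
Take $\lambda$ so large that $\Gamma>0$ and $\alpha,\beta\in(p_*,1-p_*)$. In
the next estimates, asymptotic notation refers to $\chi\to0$. By
Lemma~\ref{lem:logM}, $a(p_k,q)>0$ for all $q\in[0,1]$ when $\chi$ is small.
So the instance is rotating, and (C2) holds for all $\rho_1,\rho_2$. By the
same lemma, the weights $c_k$ have positive limits. Hence
$\partial_p\Psi_k=\Theta(\chi)$ and $\partial_q\Psi_k=-\Theta(\chi)$,
uniformly on $[0,1]^2$. Together with \eqref{eq:psi0} and the expansion of
$\ln M$, this gives
\begin{equation}\label{eq:final}
 \Psi_k(p,q)=\operatorname{sgn}(\Delta)\,\Theta(\chi^2)
 -\Theta(\chi)\max\{p_k-p,\,q-p_{k+1}\}
\end{equation}
on $[0,p_k]\times[p_{k+1},1]$.

If $\Delta<0$, then (C1) holds with $\varsigma=-1$, $\rho_1=0$ and
$\rho_2=2$. Theorem~\ref{thm:drift} gives $\E[T]=O(n)$. For the lower bound,
the initial predators are at distance $\Omega(n)$ from the optimum with high
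probability, because $\beta\neq\frac12$. A generation flips $2\lambda\chi$
bits in expectation, so Markov's inequality gives $\E[T]=\Omega(n)$.

If $\Delta>0$, then \eqref{eq:final} gives constants $c',C>0$, independent
of $\chi$, such that (C1) holds for both
$(\varsigma,\rho_1,\rho_2)=(1,0,c'\chi)$ and
$(\varsigma,\rho_1,\rho_2)=(-1,C\chi/2,2)$. The ratios of the weights stay
bounded as $\chi\to0$. So the two claims follow from the two statements of
Theorem~\ref{thm:drift}.
\end{proof}

\subsection{Hard Instances for Larger Mutation Rates}

The bound $\chi_0$ depends on $\lambda$ and may be very small. Analyticity
removes this restriction from the lower bound, although we then no longer
know which orientation is the hard one.

\begin{theorem}\label{thm:generic}
There are a constant $\lambda_0$ and a countable set
$\mathcal E\subset(0,\infty)$ such that the following holds for every
constant $\chi\in(0,\infty)\setminus\mathcal E$.
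\begin{description}
\item[1)] For every constant $\lambda\geq\lambda_0$, a non-empty open set of
  instances is both rotating and hard.
\item[2)] Let $\chi<\ln(3/2)$ and $\kappa\in(0,\frac12)$. For every
  sufficiently large constant $\lambda$ and almost every
  $(\alpha,\beta)\in[\kappa,1-\kappa]^2$, at least one of the instances
  $(\alpha,\beta)$ and $(\alpha,1-\beta)$ is hard. In particular, the hard
  instances cover at least half the area of this square.
\end{description}
\end{theorem}
\begin{proof}
First, every rotating instance with $M>1$ is hard. Indeed, by
\eqref{eq:psi0} and continuity, (C1) and (C2) hold with $\varsigma=1$,
$\rho_1=0$ and all small $\rho_2$. Also
$(\alpha,\beta)\neq(\frac12,\frac12)$, where $M=1$. So
Theorem~\ref{thm:drift} applies.

By Lemma~\ref{lem:analytic}, the function
\[
 F_\lambda(\chi,\alpha,\beta):=\prod_ka(p_k,p_{k+1})-\prod_ka(p_{k+1},p_k)
\]
is real-analytic on $(0,\infty)\times(0,1)^2$. Choose $\lambda_0$ so that
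$\Gamma>0$ and $p_*<0.1$ for all $\lambda\geq\lambda_0$. By
Lemma~\ref{lem:logM}, the function $\chi\mapsto F_\lambda(\chi,0.9,0.6)$ is
then positive for small $\chi$, so its zeros are isolated. Let $\mathcal E$
be the set of all these zeros, over all $\lambda\geq\lambda_0$.

For $\chi\notin\mathcal E$, the analytic function
$F_\lambda(\chi,\cdot,\cdot)$ is not identically zero, so its zero set has
measure zero. Hence almost every rotating instance has $M\neq1$. By
\eqref{eq:mirror}, either that instance or its mirror image has $M>1$. By
Lemma~\ref{lem:positive}, all instances near $(\frac12,\frac12)$ are
rotating. Since $M$ is continuous, this proves statement~1. Under the
assumptions of statement~2, the same lemma shows that all instances in
$[\kappa,1-\kappa]^2$ are rotating.
\end{proof}

\section{Conclusion}

For large constant populations and sufficiently small constant $\chi$, the
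direction of the cycle in \bilinear decides whether \pdcoea needs linear or
exponential time, on all instances with $\Delta\neq0$. This failure differs
from an error threshold. It occurs at arbitrarily small constant $\chi$, and
near the optimum both populations move in the direction that selection
favours. They fail because each slows the other down through ties in the
dominance relation, and these delays do not cancel over a revolution.

The results are asymptotic in $n$, and we have not optimised the constants.
The population size required by Lemma~\ref{lem:gamma} is very large, and the
distance at which the populations stall may be a tiny fraction of $n$. There
is thus no conflict with the experiments mentioned in \cite{lehre}. It
remains open whether the dichotomy holds for all $\lambda\geq3$, what happens
when $\Delta=0$, and whether the effect persists when $\lambda$ grows
with~$n$.

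\appendix
\section{Technical Results}

The first two lemmas are standard.

\begin{lemma}[cf.\ \cite{hajek}]\label{lem:exp}
If $\E[X]\geq\delta>0$ and $\E[e^{s_1|X|}]\leq C$ with $s_1>0$, then
$\E[e^{-sX}]\leq1$ for some $s\in(0,s_1]$ that depends only on $\delta$,
$s_1$ and $C$.
\end{lemma}
\begin{proof}
Use $e^{-sX}\leq1-sX+s^2X^2e^{s|X|}$. For $s\leq s_1/2$, the expectation of
$X^2e^{s|X|}$ is bounded in terms of $s_1$ and $C$.
\end{proof}

\begin{lemma}\label{lem:bin}
If $j\in[\lambda-1]$, $|\lambda\phi-j|\leq4$ and
$\lambda\phi(1-\phi)\geq\frac12$, then
$\Pr(\bin(\lambda,\phi)=j)\geq e^{-32}/(\lambda+1)$.
\end{lemma}
\begin{proof}
As $j$ is the mode of $\bin(\lambda,j/\lambda)$, the probability is at least
$e^{-\lambda\,\mathrm{KL}(j/\lambda\|\phi)}/(\lambda+1)$. The
Kullback--Leibler divergence is at most
$(j/\lambda-\phi)^2/(\phi(1-\phi))$.
\end{proof}

\begin{lemma}\label{lem:chain}
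The chains of Section~\ref{sec:interference} have the following properties.
\begin{description}
\item[1)] From any state of the joint chain, the expected number of $t$ with
  $0<i_t<\lambda$ is at most $3\lambda$. Moreover, $\pi_+\geq1/\lambda$ and
  $\Phi\geq0$.
\item[2)] The single chain satisfies
  $\E[2^{i_{t+1}}\mid i_t=i]\leq2^ie^{-\min\{i,\lambda-i\}/5}$. Moreover,
  $\lambda^{-2\lambda}\leq\pi_-\leq2^{1-\lambda}$ and
  $G(1,j)\leq3\lambda2^{1-j}$.
\item[3)] $G(\lambda-1,j)\geq e^{-O(\log^2\lambda)}$, uniformly in
  $j\in[\lambda-1]$.
\end{description}
\end{lemma}
\begin{proof}
By \eqref{eq:marg}, the expected decrease of $i_t$ is
$\lambda\xi(1-\xi)(1-\eta(1-\eta))$, which is at least $3/8$ when
$0<i_t<\lambda$. Additive drift gives the time bound, and optional stopping
gives $w(\lambda-1,0)\leq1-1/\lambda$. The single chain is stochastically
monotone, so $w(\cdot,0)$ is non-decreasing. In the joint chain, $i_{t+1}$
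stochastically dominates $\bin(\lambda,\xi^2)$. Hence $w(i_t,0)$ is a bounded
submartingale, which gives $w(i,j)\geq w(i,0)$.

For statement 2, the function $\xi\ln2-\ln(1+\xi^2)$ is concave on $[0,1]$,
vanishes at both ends, and exceeds $1/10$ at $\xi=1/2$. So it is at least
$\min\{\xi,1-\xi\}/5$. The first claim follows, since the expectation equals
$(1+\xi^2)^\lambda$. Thus $2^{i_t}$ is a supermartingale, and the chain
reaches $j$ from $1$ with probability at most $2^{1-j}$. This gives both
upper bounds. The lower bound on $\pi_-$ is the probability of moving from
$1$ to $\lambda$ in one step.

For statement 3, put $j_0:=j$, and $j_{m+1}:=\lceil\sqrt{\lambda j_m}\rceil$
as long as $j_m\leq\lambda-2$. Then $j_{m+1}\leq\lambda-1$, and
$j_m/\lambda\geq\lambda^{-2^{-m}}\geq1-2^{-m}\ln\lambda$. So the sequence
ends at $\lambda-1$ after $O(\log\lambda)$ steps. For
$\phi:=(j_{m+1}/\lambda)^2$, we have $j_m\leq\lambda\phi\leq j_m+3$ and
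$\lambda(1-\phi)\geq1$. By Lemma~\ref{lem:bin}, the single chain moves from
$j_{m+1}$ to $j_m$ with probability $\Omega(1/\lambda)$. Multiplying these
bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Draw the indices and mutations of the free process for all $t\in\mathbb Z$.
Up to translations, the populations are determined by the draws since the
last reset, so they form a stationary sequence. Let $W$ be the difference
between the largest and the smallest predator. It is at most the number of
mutations since the last reset, so $\E[W]<\infty$.

Consider the mean, or any quantile, of the predators. Its increments over an
epoch add up to $D$. By the renewal--reward theorem, its expected increment
per generation is $a$. For the mean, \eqref{eq:sel} gives
\begin{equation}\label{eq:width}
 a(p,q)=\chi(2p-1)+\E\Big[\psi\sum_jf_j(1-f_j)\Big]
 \geq\chi(2p-1)+\frac{\E[W]}{4\lambda}.
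\end{equation}
As $\E[W]>0$, this proves the first claim.

Now let $\chi<\ln(3/2)$ and $p\geq\kappa$, and suppose that $a(p,q)\leq0$.
Then $\E[W]\leq4\lambda\chi$ by \eqref{eq:width}. Choose
$\gamma,\delta\in(0,1)$ with $e^{-\chi}(1+(1-\gamma)/2)\geq1+2\delta$, and
let $m$ be the largest $j$ with $f_j\geq\gamma$. By \eqref{eq:sel}, an
offspring predator has value at least $m+1$ with probability at least
$\gamma\kappa\chi e^{-\chi}$. Also, for every $j$, it has value at least $j$
with probability at least $(1+2\delta)\min\{f_j,\gamma\}$.

As in level-based analysis \cite{lehre}, Chernoff bounds now give a number
$J$, independent of $\lambda$, $p$ and $q$, with the following property. From
any state, the quantile $m$ is larger after $J$ generations, except with
probability $e^{-\Omega(\lambda)}$. In any case, $m$ drops by at most the
initial $W$ plus the number of mutations in these generations, and this
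number has second moment $O(\lambda^2)$. By the Cauchy--Schwarz inequality,
\[
 J\,a(p,q)\geq1-\big(\E[W]+O(\lambda)\big)e^{-\Omega(\lambda)} .
\]
The right-hand side is positive for large $\lambda$, uniformly in $p$ and
$q$. This is a contradiction.
\end{proof}

\end{document}
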